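# ReWipe: Prediction with Expert Advice by Reversible Wipeout

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, how many expert evaluations a forecaster needs to keep the optimal regret. With $N$ experts, $T$ rounds and $\mathcal L$-bounded rewards, the XNAS algorithm of Nayman et al. guarantees regret $\mathcal L\sqrt{2T\ln N}$. Despite wiping out weak experts, it always performs at least $NT/2$ evaluations. We give a randomized forecaster that meets this regret bound in expectation, and improves it by a second-order term of optimal size, with only $O(NT\ln\ln N/\ln N)$ evaluations on every run. A lower bound shows that this count is optimal. More generally, for large $N$, $T\ge\ln^2N$ and $0\le\varepsilon\le1/12$, regret $(1+\varepsilon)\mathcal L\sqrt{2T\ln N}$ costs
$$\Theta\Big(\frac{NT}{\ln N}\,\ln\min\{1/\varepsilon,\ln N\}\Big)$$
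evaluations.

## 1 Introduction

In differentiable architecture search, an expert is a neural operation, and consulting it takes computation. Nayman et al. [1] therefore equip the Exponentiated-Gradient algorithm with a *wipeout* step, which discards experts that can no longer take the lead. With the learning rate they prescribe, their main theorem reads
$$\mathrm{Regret}_T\le\mathcal L\sqrt{2T\ln N}\Big(1-\frac12\frac{\ln\gamma_T}{\ln N}\Big),\tag{1}$$
where $\gamma_T\in[1,N)$ measures the discarded weight.

This result has two limitations. The factor $\gamma_T$ may equal $1$, so the bound known in advance is $\mathcal L\sqrt{2T\ln N}$. Also, an expert is discarded only when it trails by more than $2\mathcal L(T-t)$, while after $t$ rounds it can trail by at most $2\mathcal Lt$. All $N$ experts are thus evaluated throughout the first half of every run.

Work on prediction with limited advice reduces the number of evaluations at a price in regret. The best bound we know of, for $M$ evaluations per round, is $O\big(\mathcal L\sqrt{T(N/M+\ln N)}\big)$ [4]. It recovers (1) only up to a constant factor.

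We show that no price is necessary. Our forecaster, ReWipe (Section 2), makes the wipeout reversible: discarded experts are sampled sparsely and return if they do well. Section 3 establishes three results.

- ReWipe satisfies (1) in expectation, with $\gamma_T$ replaced by the guaranteed value $\max\{1,\frac12\sqrt{\ln N}\}$. It evaluates an $O(\ln\ln N/\ln N)$ fraction of the advice, with no gap or stationarity assumption.
- Every forecaster with regret $\mathcal L\sqrt{2T\ln N}$ needs a fraction of this order. The bounds continue to match when the regret is relaxed by a factor $1+\varepsilon$.
- Both randomization and reversibility are necessary.

## 2 Proposed Approach

### 2.1 Expert Advice with Evaluation Costs

**Settings.** There are $N\ge2$ experts and a known horizon $T$. In round $t$ the environment fixes predictions $f_{t,1},\dots,f_{t,N}$ and a differentiable convex loss $\ell_t$, possibly depending on earlier rounds. The forecaster chooses a nonempty set $S_t$ of experts, evaluates $f_{t,i}$ for $i\in S_t$, and predicts a convex combination $p_t$ of them. It then gains access to $\ell_t$. Its *cost* is $\sum_t|S_t|$.

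As in [1], let
$$L_T=\sum_t\ell_t(p_t),\qquad L_{T,i}=\sum_t\ell_t(f_{t,i}),\qquad \mathrm{Regret}_T=L_T-\min_iL_{T,i}.$$
Rewards are *$\mathcal L$-bounded* if $|\nabla\ell_t(p)\cdot f_{t,i}|\le\mathcal L$ for all $i$ and all $p$ in the convex hull of $f_{t,1},\dots,f_{t,N}$. By rescaling the losses, we take $\mathcal L=1$ in the algorithm and in all proofs.

**Parameters.** For a tolerance $\varepsilon\in[0,1]$, put
$$c=\sqrt{2\ln N},\qquad\eta=c/\sqrt T,\qquad\tau_t=\eta^2t,\qquad\sigma=\varepsilon c^2,\qquad s_t=\tau_t+\sigma,$$
$$m_t=\min\Big\{N,\Big\lceil\frac{10^6N}{s_t}\Big\rceil\Big\},\quad\gamma^\star=\max\{1,\tfrac12\sqrt{\ln N}\},\quad\delta=\tfrac1{300},\quad\lambda=\ln\gamma^\star+3\delta.$$

### 2.2 ReWipe: Reversible Wipeout

Each expert has a *score* $x_{t,i}$, which estimates the forecaster's regret to it. The $m_t$ experts with the highest scores are *active* in round $t$, and the others are wiped out for that round. An auxiliary expert with index $0$, the *scout*, mixes the active experts with a sample of the others.

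**The Scout.** The scout follows the regularized leader on the simplex $\Delta_N$, with regularizer
$$\Omega_t(\pi)=\frac1\eta\Big[10^4\sum_{i=1}^N\pi_i\ln(N\pi_i)+\frac{s_t}{40}\Big(1-\sum_{i=1}^N\sqrt{\pi_i/N}\Big)\Big].$$

**The Potentials.** The forecaster weighs the scout and the active experts by the slopes of the following functions. Let $k(v)=(1+v/5)_+^5$ and let $Z$ be standard normal. For $0\le t\le T$ define
$$\psi_t(y)=\frac1\eta\,\mathbb E\,k\big(\eta y-c^2+\lambda+\sqrt{c^2-\tau_t}\,Z\big)+\frac{\delta}{\eta N}\,e^{-\eta y/2-\tau_t/8},$$
$$\phi_{t,i}(y)=\inf_{d\ge0}\psi_t(y+d)\quad(1\le i\le N),\qquad\phi_{t,0}(y)=\frac\delta\eta\,e^{(\eta y+\sigma)/4-\tau_t/32}.$$
Each $\phi_{t,j}$ is nonnegative, nondecreasing and convex.

**Algorithm 1 (ReWipe).** Set $x_{0,j}=0$ for $0\le j\le N$. For $t=1,\dots,T$:

1. *Wipeout.* Let $I_t\subseteq\{1,\dots,N\}$ hold the $m_t$ highest scores $x_{t-1,i}$, and let $j_t\in I_t$ have the highest. Break ties by index.
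2. *Sampling.* Let $\pi_t$ maximize $\sum_{i\ge1}\pi_ix_{t-1,i}-\Omega_t(\pi)$ over $\Delta_N$. Set $w_{t,i}=\pi_{t,i}$ for $i\in I_t$. If $m_t<N$, put $Q_t=\sum_{i\notin I_t}\pi_{t,i}$ and draw $m_t$ independent experts outside $I_t$, with probabilities $\pi_{t,i}/Q_t$. An expert $i\notin I_t$ that is drawn $n\ge0$ times receives $w_{t,i}=nQ_t/m_t$.
3. *Evaluation.* Evaluate $S_t=\{i:w_{t,i}>0\}$ and set $f_{t,0}=\sum_iw_{t,i}f_{t,i}$.
4. *Prediction.* Choose $a_t\in\mathbb R$ so that the numbers
$$u_{t,j}=\tfrac12\big[\phi_{t,j}(x_{t-1,j}-a_t+1)-\phi_{t,j}(x_{t-1,j}-a_t-1)\big],\qquad j\in\{0\}\cup I_t,$$
sum to $1$. Predict $p_t=\sum_ju_{t,j}f_{t,j}$.
5. *Feedback.* Set $r_{t,j}=\nabla\ell_t(p_t)\cdot(p_t-f_{t,j})$ for $j\in\{0\}\cup S_t$. Draw $q_t$ uniformly from the segment between $f_{t,j_t}$ and $p_t$, and set $D_t=\nabla\ell_t(q_t)\cdot(p_t-f_{t,j_t})$.
6. *Update.* Set $z_{t,i}=\frac{w_{t,i}}{\pi_{t,i}}(4+D_t-r_{t,i})$ for $i\in S_t$, and $z_{t,i}=0$ otherwise. Then set
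$$x_{t,i}=x_{t-1,i}+4+D_t-z_{t,i}\quad(i\ge1),\qquad x_{t,0}=x_{t-1,0}+r_{t,0}.$$

These steps are well defined. All coordinates of $\pi_t$ are positive, because $\Omega_t$ has slope $-\infty$ at zero. The sum in step 4 is continuous in $a_t$ and decreases strictly from $\infty$ to $0$.

The idea is easiest to see for $\varepsilon=0$, with scores measured relative to $a_t$ and lower-order terms ignored. An expert's potential is flat below $\eta t/4$. The scout's score stays below $\eta t/8$, and wiped-out experts stay at most $\eta t/10$ above the scout. Their sampling noise therefore falls on the flat part of the potential, where it costs nothing.

## 3 Analysis and Discussion

### 3.1 Theoretical Analysis

We state three lemmas, then the regret bound, then the matching lower bound. All proofs are in Section 6.

**Scores as a Performance Measure.** The gradient at $p_t$ depends on which experts were sampled, so plain importance weighting would be biased. The term $D_t$ compensates for this.

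**Lemma 1.** *For every $i\ge1$, $\ \mathbb E[L_T-L_{T,i}]\le\mathbb E\,x_{T,i}$.*

**A Safe Reversible Wipeout.** Call round $t$ *safe* if, for every expert $i\notin I_t$, the function $\phi_{t,i}$ is constant on $(-\infty,\,x_{t-1,i}-a_t+7]$. Define the total potential
$$\Psi_t=\inf_{a\in\mathbb R}\Big[a+\sum_{j=0}^N\phi_{t,j}(x_{t,j}-a)\Big].$$

**Lemma 2.** *In a safe round, $\Psi_t\le\Psi_{t-1}$. In every round, $\Psi_t\le\Psi_{t-1}+6$.*

**Lemma 3.** *If $\eta\le4$, the expected number of unsafe rounds is at most $\delta/(6\eta)$.*

**Regret and Cost Bounds.** Write $H=\min\{1/\varepsilon,\ln N\}$, with $H=\ln N$ when $\varepsilon=0$.

**Theorem 1 (ReWipe Regret Bound).** *Let $N\ge2$, $T\ge1$ and $\varepsilon\in[0,1]$. For convex losses with $\mathcal L$-bounded rewards, Algorithm 1 satisfies*
$$\max_i\mathbb E[L_T-L_{T,i}]\le\mathcal L\sqrt{2T\ln N}\Big(1+\varepsilon-\frac12\frac{\ln\gamma^\star}{\ln N}\Big).\tag{2}$$
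*On every run, with $K=2\cdot10^6$,*
$$|S_t|\le\frac{KN}{\ln N}\cdot\frac{T}{t+\varepsilon T},\qquad\sum_{t=1}^T|S_t|\le\frac{KNT}{\ln N}\big(1+\ln(1+H)\big).\tag{3}$$

When the losses and predictions are fixed in advance, the left side of (2) is $\mathbb E\,\mathrm{Regret}_T$.

The order of $\gamma^\star$ is optimal even with unlimited evaluations. On independent random signs, every forecaster has expected regret asymptotic to $\mathcal L\sqrt T\,\mathbb E\max_{i\le N}Z_i$ as $T\to\infty$, for independent standard normals $Z_i$ [2, Section 3.7]. The classical expansion of this expected maximum is $c-(\ln\ln N+O(1))/(2c)$, which agrees with (2) at $\varepsilon=0$.

**A Matching Lower Bound.** Call a forecaster *$\varepsilon$-optimal* if its expected regret is at most $(1+\varepsilon)\mathcal L\sqrt{2T\ln N}$ on every fixed sequence with $\mathcal L$-bounded rewards.

**Theorem 2 (Cost Lower Bound).** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and $T\ge\ln^2N$. There is a distribution over fixed sequences with linear losses under which every $\varepsilon$-optimal forecaster satisfies*
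$$\mathbb E\sum_{bT<t\le12bT}|S_t|\ge\frac{NT}{1000\ln N}\qquad\text{whenever }\ \max\{\varepsilon,(\ln N)^{-1/4}\}\le b\le\tfrac1{12}.\tag{4}$$
*Consequently, uniformly in $0\le\varepsilon\le1/12$, the least worst-case expected cost of an $\varepsilon$-optimal forecaster is*
$$\Theta\Big(\frac{NT}{\ln N}\ln H\Big).$$

### 3.2 Key Properties and Discussion

#### 3.2.1 Randomization and Reversibility

XNAS is deterministic and its wipeout is permanent. Either property alone forces a worst-case cost of $(1-o(1))NT$ when the regret is $o(T)$.

**Proposition 1.** *Let $\mathcal L=1$, and suppose a forecaster has expected regret at most $U\in(0,T]$ on every fixed sequence. If it is deterministic, its worst-case cost is at least $N(T-U)$. If it always has $S_1\supseteq S_2\supseteq\cdots$, its worst-case expected cost is at least $N\big(T-U-U\ln(T/U)\big)$.*

#### 3.2.2 A Shrinking Budget

Suppose an $\varepsilon$-optimal forecaster evaluates the same number $M$ of experts in each round, and $(\ln N)^{-1/4}\le\varepsilon\le1/12$. Then (4) with $b=\varepsilon$ gives $MT=\Omega\big(NT/(\varepsilon\ln N)\big)$. The shrinking schedule (3) replaces the factor $1/\varepsilon$ by $\ln(1/\varepsilon)$. No algorithm with a constant number of evaluations per round can therefore match Theorem 1.

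#### 3.2.3 Scope of the Comparison with XNAS

Algorithm 1 uses two gradients per round and assumes the reward bound at all mixtures. Its guarantee holds in expectation. If $m_t$ is replaced by $N$, every round is safe and $D_t$ cancels from the update. The same proof then gives (2) deterministically, under the feedback and assumptions of [1].

On an individual sequence, the factor $\gamma_T$ in (1) may exceed $\gamma^\star$, so the improvement in regret concerns the worst-case guarantee. The constant $K$ is large and has not been optimized. The saving in cost is asymptotic in $N$, and we make no empirical claim about architecture search.

## 4 Related Work

Seldin et al. [3] introduced prediction with limited advice and proved regret $O(\sqrt{(N/M)T\ln N})$ with $M$ evaluations per round. Bandit and budgeted variants appear in [6, 7]. The closest work is that of Yun et al. [4], whose two-layer algorithm attains the optimal order $\sqrt{T(N/M+\ln N)}$. The scale $NT/\ln N$ is already visible there. Our contribution is to keep the exact full-information bound at cost $o(NT)$, and to show that the additional factor $\ln H$ is necessary and sufficient.

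Other resources have also been studied. Castro et al. [8] retain the worst-case guarantee of exponential weights while saving labels on benign data. Asi et al. [9] limit the number of distinct experts that are followed, but observe all losses. Successive halving [10] has a schedule like (3), with permanent elimination, for stochastic best-arm identification. Sharp constants under full information are studied through heat potentials and PDEs in [11, 12].

Several ingredients are borrowed:

- Implicit normalization and the square-root regularizer come from Audibert and Bubeck [13]. Hybrid regularizers with an entropy term appear in [14].
- Flat potentials and weights given by discrete derivatives appear in [15, 16].
- Favoring an average expert, and giving experts different rates, follow [17, 18].
- The fifth-power function, and its advantage over the exponential, are due to Pinelis [5].
- The lower bound builds on the planted-expert change of measure of Auer et al. [19].

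## 5 Conclusion

A reversible wipeout keeps the optimal regret, including its second-order term, while evaluating an $O(\ln\ln N/\ln N)$ fraction of the advice on every sequence. No smaller order is possible. The leading constant of the optimal cost remains open.

---

# Supplementary Material

## 6 Proofs

Let $\mathbb E_t$ denote expectation given the earlier rounds and $(\ell_t,f_{t,1},\dots,f_{t,N})$. By step 2 and the variance of a binomial variable,
$$\sum_iw_{t,i}=1,\qquad\mathbb E_t\frac{w_{t,i}}{\pi_{t,i}}=1,\qquad\mathbb E_t\Big(\frac{w_{t,i}}{\pi_{t,i}}\Big)^2\le1+\frac{\mathbf 1\{m_t<N\}}{m_t\pi_{t,i}}.\tag{5}$$
Since $|r_{t,j}|,|D_t|\le2$, we have $0\le z_{t,i}\le8w_{t,i}/\pi_{t,i}$. Hence no score grows by more than $6$ in a round. Step 6 also gives
$$x_{t,j}-x_{t-1,j}=r_{t,j}\quad(j\in\{0\}\cup I_t),\qquad r_{t,0}=4+D_t-\langle\pi_t,z_t\rangle.\tag{6}$$

Write $\bar h(v)=e^{-v}h(v)$. Completing the square shows that
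$$\mathbb E\,h(v+\beta Z)=e^{v+\beta^2/2}\,\mathbb E\,\bar h(v+\beta^2+\beta Z).\tag{7}$$
Elementary calculus gives
$$0\le\bar k\le1,\qquad0\le\overline{k'}\le e(4/5)^4<2,\qquad\int\bar k=\int\overline{k'}=5!\,(e/5)^5<6.\tag{8}$$

### 6.1 Proof of Lemma 1

Condition also on the draws in step 2. Integrating along the segment shows that $D_t$ has mean $\ell_t(p_t)-\ell_t(f_{t,j_t})$. By convexity, $r_{t,i}\ge\ell_t(p_t)-\ell_t(f_{t,i})$. The conditional mean of $z_{t,i}$ is therefore at most
$$\frac{w_{t,i}}{\pi_{t,i}}\big(4+\ell_t(f_{t,i})-\ell_t(f_{t,j_t})\big).$$
The second factor does not depend on the draws. So (5) yields
$$\mathbb E_t[x_{t,i}-x_{t-1,i}]\ge\mathbb E_t\,\ell_t(p_t)-\ell_t(f_{t,i}).$$
Sum over $t$ and take expectations. ∎

### 6.2 Proof of Lemma 2

**A Supermartingale Property.** Let $\xi$ have mean zero and take values in an interval of length $2$. Hoeffding's lemma and the one-step case of Pinelis [5, Theorem 2.1] state, respectively, that for all real $\theta$,
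$$\mathbb E\,e^{\theta\xi}\le e^{\theta^2/2},\qquad\mathbb E(\xi-\theta)_+^5\le\mathbb E(Z-\theta)_+^5.$$
Apply the first inequality to the exponential terms of the potentials. Apply the second to the term containing $k$, conditionally on its Gaussian. Since $\tau_t-\tau_{t-1}=\eta^2$, we obtain $\mathbb E\,\psi_t(y+\xi)\le\psi_{t-1}(y)$, and likewise for $\phi_{t,0}$.

For $i\ge1$ and $d\ge0$ it follows that $\mathbb E\,\phi_{t,i}(y+\xi)\le\mathbb E\,\psi_t(y+d+\xi)\le\psi_{t-1}(y+d)$. Taking the infimum over $d$, we conclude that
$$\mathbb E\,\phi_{t,j}(y+\xi)\le\phi_{t-1,j}(y)\qquad(0\le j\le N).\tag{9}$$
In particular $\phi_{t,j}\le\phi_{t-1,j}$. Replacing $a$ by $a+6$ in the definition of $\Psi_t$ now proves $\Psi_t\le\Psi_{t-1}+6$.

**Safe Rounds.** Put $y_j=x_{t-1,j}-a_t$, and let $A_j$ be the affine function that agrees with $\phi_{t,j}$ at $y_j\pm1$. Then $A_j\le\phi_{t-1,j}$ everywhere. For $y\in[y_j-1,y_j+1]$, this is (9) with the mean-zero $\xi$ supported on the two points $y_j\pm1-y$. Outside that interval, convexity gives $A_j\le\phi_{t,j}\le\phi_{t-1,j}$.

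The slope of $A_j$ is $u_{t,j}$ for $j\in\{0\}\cup I_t$. In a safe round, the other slopes are zero. The slopes thus sum to one, so $a+\sum_jA_j(x_{t-1,j}-a)$ does not depend on $a$. Hence
$$a_t+\sum_jA_j(y_j)\le\Psi_{t-1}.\tag{10}$$

For $j\in\{0\}\cup I_t$, let $R_j=-\nabla\ell_t(p_t)\cdot f_{t,j}\in[-1,1]$. Put $\bar R=\sum_ju_{t,j}R_j$, so that $r_{t,j}=R_j-\bar R$, and take $a=a_t-\bar R$.

- For $j\in\{0\}\cup I_t$, (6) gives $x_{t,j}-a=y_j+R_j$. By convexity, $\phi_{t,j}(x_{t,j}-a)\le A_j(y_j)+u_{t,j}R_j$.
- For any other $j$, we have $x_{t,j}-a\le y_j+7$. By safety, $\phi_{t,j}(x_{t,j}-a)=A_j(y_j)$.

Summing gives $\Psi_t\le a_t-\bar R+\sum_jA_j(y_j)+\bar R$, and (10) completes the proof. ∎

### 6.3 Proof of Lemma 3

A round with $m_t=N$ is safe. In any other round,
$$s_t>10^6,\qquad N/m_t\le s_t/10^6.\tag{11}$$

**The Flat Region.** Write $\tau=\tau_t$ and $\beta=\sqrt{c^2-\tau}$. By (8), for every $v$,
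$$\mathbb E\,\overline{k'}(v+\beta Z)\le\min\{2,3/\beta\}\le\frac5{1+\beta}.$$
Also $e^\lambda\le c\le(1+\beta)(1+\sqrt\tau)$ and $e^{c^2/2}=N$. Applying (7) to $k'$ gives
$$N\psi_t'(y)\le5(1+\sqrt\tau)\,e^{\eta y-\tau/2}-\frac\delta2\,e^{-\eta y/2-\tau/8}.$$
The right side is nonpositive when $3000(1+\sqrt\tau)e^{\frac32(\eta y-\tau/4)}\le1$. Since $e^9>3000$, this holds whenever
$$\eta y\le\tau/4-6-\sqrt\tau.\tag{12}$$
So $\psi_t$ is nonincreasing on the half-line (12), and $\phi_{t,i}$ is constant there for $i\ge1$.

**A Sufficient Condition for Safety.** Put $y_j=x_{t-1,j}-a_t$. We have
$$1\ge u_{t,0}=\phi_{t,0}(y_0)\sinh(\eta/4)\ge\frac\delta4\,e^{(\eta y_0+\sigma)/4-\tau/32}.$$
As $4\ln1200<29$, this gives $\eta y_0\le\tau/8-\sigma+29$. Suppose that $m_t<N$ and
$$\eta(x_{t-1,i}-x_{t-1,0})\le s_t/10\qquad\text{for every expert }i\notin I_t.\tag{13}$$
Using $7\eta\le28$, $\tau/8+\sigma\ge s_t/8$ and $s_t>10^6$, we find for these $i$ that
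$$\eta(y_i+7)\le\frac\tau8-\sigma+57+\frac{s_t}{10}\le\frac\tau4+57-\frac{s_t}{40}\le\frac\tau4-6-\sqrt\tau.$$
Thus (13) implies that the round is safe.

**The Scout's Regret.** Write $x_t=(x_{t,1},\dots,x_{t,N})$ and $G_t(x)=\max_{\pi\in\Delta_N}[\langle\pi,x\rangle-\Omega_t(\pi)]$. On $\Delta_N$, the regularizer is nonnegative, nondecreasing in $t$, and zero at the uniform distribution. Hence $G_1(0)=0$ and $G_{t+1}\le G_t$.

Let $B_t$ be the Bregman divergence of $\Omega_t$. Since $\pi_t$ is an interior maximizer, (6) gives
$$G_t(x_t)-G_t(x_{t-1})=r_{t,0}+\zeta_t,\qquad\zeta_t:=\max_{\pi\in\Delta_N}\big[\langle\pi_t-\pi,z_t\rangle-B_t(\pi,\pi_t)\big].$$
Here $0\le\zeta_t\le\langle\pi_t,z_t\rangle\le8$.

The regularizer is separable, and its second derivative in each coordinate is the decreasing function
$$h_t(v)=\frac1\eta\Big(\frac{10^4}{v}+\frac{s_t}{160\sqrt N\,v^{3/2}}\Big).$$
In the definition of $\zeta_t$, a coordinate with $\pi_i\ge\pi_{t,i}$ contributes at most $0$. A coordinate with $\pi_i=\pi_{t,i}-d$, $d>0$, contributes at most
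$$d\,z_{t,i}-\tfrac12h_t(\pi_{t,i})d^2\le\frac{z_{t,i}^2}{2h_t(\pi_{t,i})}.$$
By (5), (11) and $\sum_i\sqrt{\pi_{t,i}}\le\sqrt N$, in every round
$$\mathbb E_t\zeta_t\le32\eta\Big(\frac1{10^4}+\mathbf 1\{m_t<N\}\frac{160N}{m_ts_t}\Big)\le32\eta\Big(\frac1{10^4}+\frac{160}{10^6}\Big)\le\frac\eta{100}.\tag{14}$$

Telescoping gives $G_t(x_{t-1})\le x_{t-1,0}+\sum_{t'<t}\zeta_{t'}$. Let $m_t<N$, and bound $G_t(x_{t-1})$ from below using the uniform distribution on $I_t$. Every score in $I_t$ is at least every wiped-out score. So for $i\notin I_t$,
$$\eta(x_{t-1,i}-x_{t-1,0})\le10^4\ln\frac N{m_t}+\frac{s_t}{40}+\eta\sum_{t'<t}\zeta_{t'}\le\frac{s_t}{100}+\frac{s_t}{40}+\eta\sum_{t'<t}\zeta_{t'}.$$
Therefore (13) holds unless $\sum_{t'<t}\zeta_{t'}>s_t/(20\eta)$.

**Counting Unsafe Rounds.** Since $e^v\le1+2v$ on $[0,1]$, (14) gives $\mathbb E_t\,e^{\zeta_t/8}\le e^{\eta/400}$. By Markov's inequality and $\eta t\le s_t/\eta$,
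$$\Pr(\text{round }t\text{ is unsafe})\le\exp\Big(-\frac{s_t}{160\eta}+\frac{\eta t}{400}\Big)\le\exp\Big(-\frac{s_t}{300\eta}\Big).$$
Only rounds with $s_t>10^6$ can be unsafe, and $s_t$ increases by $\eta^2$ per round. For $\eta\le4$, the sum of these probabilities is at most
$$\frac{e^{-800}}{1-e^{-\eta/300}}\le e^{-800}\Big(1+\frac{300}\eta\Big)\le\frac\delta{6\eta}.\qquad∎$$

### 6.4 Proof of the ReWipe Regret Bound

If $\eta>4$, the right side of (2) is at least $\eta T/2>2T$, while the regret never exceeds $2T$. For the proof of (2) we may thus assume $\eta\le4$.

**The Final Potential.** The function $k$ is nondecreasing and satisfies $k(v)\ge1+v$. So $\phi_{T,i}(y)\ge y+(1+\lambda-c^2)/\eta$ for $i\ge1$. All other terms of $\Psi_T$ are nonnegative, whence
$$\Psi_T\ge x_{T,i}+\frac{1+\lambda-c^2}\eta.\tag{15}$$

**The Initial Potential.** Take $a=\sigma/\eta$ and use $\phi_{0,i}(-a)\le\psi_0(0)$. By (7),
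$$\eta\Psi_0\le\sigma+2\delta+e^\lambda\,\mathbb E\,\bar k(\lambda+cZ).$$
Among functions $0\le h\le1$ with $\int h\le6$, the indicator of $[-3,3]$ maximizes $\mathbb E\,h(cZ)$. By (8), the expectation above is therefore at most $\rho:=\Pr(|Z|\le3/c)$. There are two cases.

- If $\gamma^\star=1$, then $c\ge\sqrt{2\ln2}$ gives $\rho\le\Pr(|Z|\le2.55)<0.99<e^{-\lambda}$.
- Otherwise $\gamma^\star=c/(2\sqrt2)$. Then $\rho\le6/(c\sqrt{2\pi})$ gives $e^\lambda\rho\le3e^{0.01}/(2\sqrt\pi)<1$.

In both cases,
$$\eta\Psi_0\le\sigma+2\delta+1.\tag{16}$$

**The Regret.** Lemmas 2 and 3 give $\mathbb E\Psi_T\le\Psi_0+\delta/\eta$. Together with Lemma 1, (15) and (16), this yields
$$\mathbb E[L_T-L_{T,i}]\le\frac{c^2+\sigma+3\delta-\lambda}\eta=c\sqrt T\Big(1+\varepsilon-\frac{\ln\gamma^\star}{c^2}\Big),$$
which is (2).

**The Cost.** For any $\eta$,
$$|S_t|\le2m_t\le10^6\frac{NT}{(t+\varepsilon T)\ln N}+2.$$
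The fraction is at least $N/(2\ln N)\ge1$, which proves the first part of (3). Since also $|S_t|\le N$,
$$\sum_t|S_t|\le NT\int_0^1\min\Big\{1,\frac K{(v+\varepsilon)\ln N}\Big\}\,dv.$$
The integral is at most $K\ln(1+1/\varepsilon)/\ln N$. Splitting at $v=1/(1+\ln N)$ shows that it is also at most $\big(1+K\ln(1+\ln N)\big)/\ln N$. These two estimates give the second part of (3). ∎

### 6.5 Proof of the Cost Lower Bound

**The Instances.** Given $g_t\in\{\pm1\}^N$, draw an independent uniform $y_t\in\{\pm1\}^N$. On the unit $\ell_1$ ball of $\mathbb R^N$, with standard basis $e_i$, set
$$f_{t,i}=y_{t,i}\,g_{t,i}\,e_i,\qquad\ell_t(p)=1-y_t\cdot p.$$
These losses are linear and nonnegative, and expert $i$ has reward $g_{t,i}$. The predictions alone are independent of $g_t$. Once $\ell_t$ is revealed, the forecaster learns $g_{t,i}$ for $i\in S_t$ and nothing else about $g_t$. In this proof, $u_{t,i}$ denotes the weight that the forecaster puts on expert $i$.

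Under $P_0$, all $g_{t,i}$ are independent uniform signs. This is the distribution in the theorem. Fix $b$ as in (4), and put
$$t_0=\lfloor bT\rfloor,\qquad\mu=(1+4b)\frac c{\sqrt T},\qquad n^*=\lfloor(1-9b)T\rfloor.$$
The distribution $P_i$ differs from $P_0$ only in that $g_{t,i}$ has mean $\mu$ for $t>t_0$. Write $E_0$ and $E_i$ for the corresponding expectations. Then
$$\mu^2\le\frac{4\ln N}T\le\frac4{\ln N},\qquad\frac{n^*\mu^2}2\le(1-9b)(1+4b)^2\ln N\le(1-b)\ln N.\tag{17}$$
Since $b\ge(\ln N)^{-1/4}$, an absolute $N_0$ ensures that
$$\mu\le\frac12,\qquad b\ln N\ge32,\qquad N^{-b/4}+\frac{16}{b^2\ln N}\le\frac b4.\tag{18}$$

Let $n_i$ count the evaluations of expert $i$ in the window $bT<t\le12bT$. Suppose that (4) fails, that is,
$$\frac1N\sum_iE_0n_i<\frac T{1000\ln N}.\tag{19}$$

**Following an Expert Requires Many Evaluations.** Fix $t>t_0$, and let $n_{t,i}$ count the evaluations of $i$ strictly between rounds $t_0$ and $t$. Consider everything the forecaster has seen when it chooses $u_t$. Its likelihood ratio under $P_i$ against $P_0$ is
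$$\Lambda_{t,i}=\prod_{t_0<t'<t,\ i\in S_{t'}}(1+\mu g_{t',i}).$$
For a sign $g$ of mean $\mu\le1/2$, the variable $\ln(1+\mu g)$ has mean $\kappa\in[0,\mu^2/2+\mu^4]$ and variance $(1-\mu^2)\operatorname{artanh}^2\mu\le2\mu^2$.

Let $Y$ be the sum of $\ln(1+\mu g_{t',i})-\kappa$ over the first $\min\{n_{t,i},n^*\}$ of these evaluations. Each $S_{t'}$ is chosen independently of $g_{t'}$. So under $P_i$, the variable $Y$ is a sum of martingale differences, and $E_iY^2\le2\mu^2n^*\le4\ln N$.

On the event $n_{t,i}\le n^*$, (17) gives $\ln\Lambda_{t,i}\le Y+(1-b)\ln N+8$. If also $\Lambda_{t,i}>N^{1-b/4}$, then $Y>\frac b2\ln N$ by (18). Chebyshev's inequality bounds the $P_i$-probability of this by $16/(b^2\ln N)$. Changing measure on the event $\Lambda_{t,i}\le N^{1-b/4}$, we get
$$E_iu_{t,i}\le N^{1-b/4}E_0u_{t,i}+\frac{16}{b^2\ln N}+P_i(n_{t,i}>n^*).$$
Average over $i$, using $\sum_iu_{t,i}=1$ and (18):
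$$\frac1N\sum_iE_iu_{t,i}\le\frac b4+\frac1N\sum_iP_i(n_{t,i}>n^*).\tag{20}$$

**Missed Evaluations Cannot Be Made Up.** The last term of (20) vanishes when $t-1-t_0\le n^*$. It is thus nonzero in at most $T-t_0-n^*-1\le9bT$ rounds.

Moreover $n_{t,i}\le n_i+(1-12b)T$, so $n_{t,i}>n^*$ implies $n_i>3bT$. The latter event is determined by the observations up to the end of the window. For those observations, the chain rule gives
$$\mathrm{KL}(P_0\|P_i)=-\tfrac12\ln(1-\mu^2)\,E_0n_i\le\mu^2E_0n_i.$$
The inequalities of Markov, Pinsker and Jensen, together with (17)–(19), yield
$$\frac1N\sum_iP_i(n_i>3bT)\le\frac1{3000\,b\ln N}+\sqrt{\frac2{1000}}\le\frac1{18}.$$
Summing (20) over $t>t_0$ therefore gives
$$\frac1N\sum_i\sum_{t>t_0}E_iu_{t,i}\le\frac{bT}4+\frac{9bT}{18}\le bT.$$

**The Contradiction.** Since $u_t$ is independent of $g_t$, we have $E_i[L_T-L_{T,i}]=\mu\sum_{t>t_0}(1-E_iu_{t,i})$. The average of this over $i$ is at least
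$$\mu(1-2b)T=(1+2b-8b^2)\,c\sqrt T>(1+b)\,c\sqrt T\ge(1+\varepsilon)\,c\sqrt T.$$
Each $P_i$ is a distribution over fixed sequences, so this contradicts $\varepsilon$-optimality. This proves (4).

**Summing the Windows.** Let $\varepsilon\le1/12$ and $b_0=\max\{\varepsilon,(\ln N)^{-1/4}\}$. Take $N_0$ large enough that $b_0\le1/12$. The values $b=12^{-j}$, for $1\le j\le\lfloor\log_{12}(1/b_0)\rfloor$, give disjoint windows. Their number is at least $\frac12\log_{12}(1/b_0)\ge\frac18\log_{12}H$.

The expected cost under $P_0$, and hence on some fixed sequence, is therefore $\Omega(NT\ln H/\ln N)$. Theorem 1 supplies the matching upper bound. ∎

### 6.6 Proof of Proposition 1

Use $\ell_t(p)=1-p$ on $[0,1]$. We bound the cost on the sequence in which every expert always predicts $0$.

Suppose a deterministic forecaster skips expert $i$ in $n$ rounds. Change $f_{t,i}$ to $1$ in those rounds. The run is unchanged and its regret is $n$, so $n\le U$.

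Now suppose the sets $S_t$ are nested. Fix $i$ and $t$, and let expert $i$ predict $1$ from round $t$ onward. This does not change the law of $S_t$. The regret is always nonnegative, and it equals $T-t+1$ when $i\notin S_t$. Hence $\Pr(i\notin S_t)\le U/(T-t+1)$. The expected number of rounds in which $i$ is skipped is thus at most
$$\int_0^T\min\{1,U/v\}\,dv=U+U\ln(T/U).$$
In both cases, summing over $i$ gives the claim. ∎

## References

[1] N. Nayman, A. Noy, T. Ridnik, I. Friedman, R. Jin, L. Zelnik-Manor. XNAS: Neural architecture search with expert advice. arXiv:1906.08031, 2019.

[2] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[4] D. Yun, A. Proutiere, S. Ahn, J. Shin, Y. Yi. Multi-armed bandit with additional observations. *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

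[5] I. Pinelis. On normal domination of (super)martingales. *Electron. J. Probab.* 11, 2006. arXiv:math/0512382.

[6] S. Kale. Multiarmed bandits with limited expert advice. COLT, 2014.

[7] K. Amin, S. Kale, G. Tesauro, D. Turaga. Budgeted prediction with expert advice. AAAI, 2015.

[8] R. M. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. arXiv:2302.08397, 2023.

[9] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

[10] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[11] V. Kobzar, R. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. COLT, 2020.

[12] J. Calder, N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.

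[13] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[14] J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

[15] K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NeurIPS, 2009.

[16] N. Harvey, C. Liaw, V. S. Portella. Continuous prediction with experts' advice. arXiv:2206.00236, 2022.

[17] E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[18] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.

[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
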